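\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ul}[1]{\underline{#1}}

\begin{document}

\title{\LARGE \bf A Short Stability Proof for Simultaneous Input and State\\ Interval Observers with Full-Rank Direct Feedthrough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the stability theorem of Khajenejad and Yong for their simultaneous input and state interval observer. The setting is theirs: a globally Lipschitz discrete-time system, bounded noise, arbitrary unknown inputs, a feedthrough matrix of full column rank, and decomposition functions that evaluate the vector field at one corner of the interval and add a linear term. The theorem offers three sufficient conditions, one scalar inequality and two linear matrix inequalities. We observe that neither matrix inequality can ever hold. The whole theorem then follows from one scalar recursion, without Lyapunov functions or a comparison system. Repairing the matrix inequalities would add nothing, since every valid sufficient condition on the same constants implies the scalar one. Finally, an example shows that the theorem fails if the corner may change from one component to the next, and we give a factor that restores it.
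\end{abstract}

\section{Introduction}

\emph{Motivation.} When a fault or an attack enters both the dynamics and the sensors of a plant, one needs guaranteed bounds on the state and on the intruding signal together. The interval observer of Khajenejad and Yong \cite{KY} supplies such bounds for nonlinear systems whose feedthrough matrix has full column rank. Their main result, \cite[Theorem 2]{KY}, states that the interval widths stay bounded under any one of three conditions: a scalar inequality $\mathcal L<1$, or either of two Linear Matrix Inequalities (LMIs). This note reduces the proof to a few lines.

\emph{Literature review.} The observer combines the interval bounds for linear maps in \cite{Efimov} with those for mixed-monotone maps in \cite{CA}, and its decomposition functions come from \cite{YMO}. The stability proof in \cite{KY} establishes a Lipschitz-type lemma, dominates the widths by an auxiliary vector system through a comparison lemma, and then splits into three cases. The first case is a norm estimate. The second expands a Lyapunov difference into a quadratic form with $5\times5$ blocks. The third uses another Lyapunov function together with a multiplier. The authors leave open whether one condition covers all three.

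The extension to rank-deficient feedthrough in \cite{KY2} keeps the three cases and both Lyapunov computations. Later designs bound the widths componentwise, using affine abstractions on a bounded domain \cite{KJY}, or linear comparison systems and synthesized gains \cite{KJDY}. These treat other observers under other hypotheses. We know of no shorter proof of \cite[Theorem 2]{KY} than the original, and of no earlier mention that its LMIs are infeasible.

\emph{Contributions.} First, we prove \cite[Theorem 2]{KY} with its hypotheses, constants and conclusion unchanged, and without using any outside result. Each LMI requires a matrix with a positive diagonal entry to be negative semidefinite. This observation replaces the auxiliary system, the comparison lemma and both Lyapunov computations. What remains is the norm estimate of \cite{KY} for the first case, which we prove directly and do not claim as new.

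Second, we show that the shortcut does not rest on a misprint. Under the same hypotheses, every sufficient condition that depends only on the constants appearing in the LMIs implies $\mathcal L<1$. In terms of these constants, the single condition sought in \cite{KY} is therefore the scalar one.

Third, we clarify a hypothesis. In \cite[Eq. (2)]{KY} and in the proof of \cite[Lemma 1]{KY}, all components of the vector field are evaluated at the same corner, and that is the statement we prove. The construction in \cite{YMO} may select a different corner for each component. Read in that broader way, the theorem is false. Our counterexample is an instance of the classical wrapping effect \cite{Moore}. The same short proof covers the broader class once each Lipschitz constant is multiplied by the square root of the number of corners used.

\section{Preliminaries}

\emph{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. The symbols $\le$, $|\cdot|$, $\max$ and $\min$ act entrywise, so $|a|\le b$ implies $\|a\|\le\|b\|$ for vectors $a,b$. For a matrix $M$, let $M^+\triangleq\max(M,0)$ and $M^-\triangleq M^+-M$, so that $|M|=M^++M^-$. The pseudoinverse of $M$ is $M^\dagger$. The symbols $\preceq$, $\succeq$ and $\succ$ refer to the semidefinite order, and $*$ marks a block determined by symmetry.

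\begin{defn}[Interval and Width]
For $\ul b\le\ol b$, the interval $[\ul b,\ol b]$ is the set $\{b:\ul b\le b\le\ol b\}$. Its width is $\|\ol b-\ul b\|$.
\end{defn}

\begin{defn}[Decomposition Function {\cite{CA,YMO}}]
A decomposition function of $h:\mathbb R^n\to\mathbb R^q$ is a map $h_d:\mathbb R^n\times\mathbb R^n\to\mathbb R^q$ that is nondecreasing in its first argument, is nonincreasing in its second, and satisfies $h_d(b,b)=h(b)$ for all $b$.
\end{defn}

For $b\in[\ul b,\ol b]$, monotonicity gives the enclosure of \cite{CA}:
\begin{equation}\label{eq:enc}
h_d(\ul b,\ol b)\le h_d(b,b)=h(b)\le h_d(\ol b,\ul b).
\end{equation}
For a linear map $b\mapsto Mb$, applying \eqref{eq:enc} to the decomposition function $(\xi,\eta)\mapsto M^+\xi-M^-\eta$ gives the enclosure of \cite{Efimov}. We call this applying \eqref{eq:enc} to $M$.

\section{Problem Formulation}

\noindent\textbf{\emph{System Assumptions.}} As in \cite{KY}, the plant is
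\begin{equation}\label{eq:sys}
\begin{aligned}
x_{k+1}&=f(x_k)+Bu_k+Gd_k+w_k,\\
y_k&=g(x_k)+Du_k+Hd_k+v_k.
\end{aligned}
\end{equation}
It has state $x_k\in\mathbb R^n$, known input $u_k\in\mathbb R^m$, unknown input $d_k\in\mathbb R^p$ and output $y_k\in\mathbb R^l$, with $n\ge l\ge1$. The maps and matrices are known, as are intervals $[\ul w,\ol w]$, $[\ul v,\ol v]$ and $[\ul x_0,\ol x_0]$ that contain $w_k$, $v_k$ and $x_0$.

\begin{assumption}\label{as:H}
The columns of $H$ are linearly independent, so $J\triangleq H^\dagger$ satisfies $JH=I$.
\end{assumption}

\begin{assumption}\label{as:dec}
Decomposition functions $f_d$ and $g_d$ of $f$ and $g$ are given.
\end{assumption}

\begin{assumption}\label{as:lip}
For $h\in\{f,g\}$ there is $L_h>0$ such that $\|h(\xi)-h(\eta)\|\le L_h\|\xi-\eta\|$ for all $\xi,\eta\in\mathbb R^n$.
\end{assumption}

The stability theorem also requires $f_d$ and $g_d$ to have the form \cite[Eq. (2)]{KY}, namely
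\begin{equation}\label{eq:form}
h_d(\xi,\eta)=h(z)+C_h(\xi-\eta).
\end{equation}
Here $C_h$ is a constant matrix and $z=z(\xi,\eta)$ is a \emph{corner map}, meaning that $z_j\in\{\xi_j,\eta_j\}$ for every $j$. How $z$ and $C_h$ are selected plays no role below. Every Lipschitz map has a decomposition function of this form: take $z=\xi$ and let every entry of $C_h$ equal $L_h$.

\smallskip
\noindent\textbf{\emph{Unknown Input Signal Assumptions.}} The sequence $\{d_k\}$ is arbitrary. In particular, it may be unbounded.

\begin{problem}
Show that the intervals returned by the observer of \cite{KY} contain $x_k$ and $d_k$, and that their widths are bounded under each of the conditions proposed there.
\end{problem}

\section{The Simultaneous Input and State Interval Observer}

\subsection{Observer Equations}

Given $[\ul x_k,\ol x_k]$, the observer of \cite{KY} forms the residual bounds
\begin{equation}\label{eq:r}
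\begin{aligned}
\ol r_k&=y_k-g_d(\ul x_k,\ol x_k)-Du_k-\ul v,\\
\ul r_k&=y_k-g_d(\ol x_k,\ul x_k)-Du_k-\ol v,
\end{aligned}
\end{equation}
and the set $\mathcal D_k\triangleq\{d:\ul r_k\le Hd\le\ol r_k\}$. Let $\ol d^2_k$ and $\ul d^2_k$ be the entrywise maximum and minimum of $d$ over $\mathcal D_k$.

\smallskip
\noindent\emph{Unknown Input Estimation:}
\begin{equation}\label{eq:d}
\begin{aligned}
\ol d^1_k&=J^+\ol r_k-J^-\ul r_k, & \ol d_k&=\min(\ol d^1_k,\ol d^2_k),\\
\ul d^1_k&=J^+\ul r_k-J^-\ol r_k, & \ul d_k&=\max(\ul d^1_k,\ul d^2_k).
\end{aligned}
\end{equation}
\emph{State Estimation:}
\begin{equation}\label{eq:x}
\begin{aligned}
\ol x_{k+1}&=f_d(\ol x_k,\ul x_k)+Bu_k+G^+\ol d_k-G^-\ul d_k+\ol w,\\
\ul x_{k+1}&=f_d(\ul x_k,\ol x_k)+Bu_k+G^+\ul d_k-G^-\ol d_k+\ul w.
\end{aligned}
\end{equation}

\subsection{Correctness of the Estimates}

The stability proof uses the framer property \cite[Theorem 1]{KY}, so we prove that as well. The proofs are collected in the appendix.

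\begin{thm}[Correctness]\label{thm:correct}
Under Assumptions \ref{as:H} and \ref{as:dec}, the observer \eqref{eq:r}--\eqref{eq:x} is well defined along every trajectory of \eqref{eq:sys}, and $x_k\in[\ul x_k,\ol x_k]$ and $d_k\in[\ul d_k,\ol d_k]$ for all $k\ge0$.
\end{thm}

\subsection{Boundedness of the Widths and Observer Stability}

Put $\Delta^x_k\triangleq\ol x_k-\ul x_k$, $\Delta^d_k\triangleq\ol d_k-\ul d_k$, $\Delta w\triangleq\ol w-\ul w$ and $\Delta v\triangleq\ol v-\ul v$. The observer is \emph{stable} if, for $s\in\{x,d\}$, the widths $\|\Delta^s_k\|$ and the errors $\max(\|s_k-\ul s_k\|,\|\ol s_k-s_k\|)$ are bounded in $k$. The constants of \cite{KY} are
\begin{gather*}
L_{h_d}\triangleq L_h+2\|C_h\|\quad(h\in\{f,g\}),\qquad K\triangleq|G||J|,\\
\mathcal L\triangleq L_{f_d}+L_{g_d}\|K\|,\qquad c\triangleq\|\Delta w+K\Delta v\|,\\
F\triangleq\big(L_{f_d}^2+L_{g_d}^2\|K\|^2-1\big)I,\\
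\delta^x_k\triangleq\mathcal L^k\|\Delta^x_0\|+c\textstyle\sum_{j=0}^{k-1}\mathcal L^j.
\end{gather*}

\begin{thm}[Observer Stability {\cite[Theorem 2]{KY}}]\label{thm:main}
Let Assumptions \ref{as:H}--\ref{as:lip} hold, and let $f_d$ and $g_d$ have the form \eqref{eq:form}. Suppose that at least one of the following is true:
\begin{itemize}
\item[(i)] $\mathcal L<1$;
\item[(ii)] $\begin{bmatrix}F&0&0&0&0\\ *&K^\top K&K^\top&K^\top&K^\top K\\ *&*&I&I&K\\ *&*&*&0&K\\ *&*&*&*&0\end{bmatrix}\preceq0$;
\item[(iii)] for some $n\times n$ matrices $P\succ0$ and $\Gamma\succeq0$,
\[
\begin{bmatrix}P+\Gamma-I&0&P\\0&\mathcal LI-P&0\\P&0&P\end{bmatrix}\preceq0.
\]
\end{itemize}
Then the observer is stable. More precisely,
\begin{equation}\label{eq:bounds}
\|\Delta^x_k\|\le\delta^x_k,\quad
\|\Delta^d_k\|\le\big\||J|\big\|L_{g_d}\delta^x_k+\big\||J|\Delta v\big\|
\end{equation}
for all $k$, and $\delta^x_k\to c/(1-\mathcal L)$.
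\end{thm}

The proof shows that (ii) and (iii) are never satisfied, so the numerical reports of their feasibility in \cite{KY} cannot be correct. For instance, the values $P=3.4352I$ and $\Gamma=0.3402I$ given there make the first diagonal block in (iii) equal to $2.7754I$. The bounds \eqref{eq:bounds} are those of \cite[Lemma 2]{KY}, where the limit of $\delta^x_k$ is printed with an extra factor $\mathcal L$.

One might expect corrected LMIs to reach beyond (i), and hence to need a proof of their own. Both LMIs depend on the system only through $(L_{f_d},L_{g_d},K)$, and no condition on these data can improve on (i).

\begin{prop}[Optimality of Condition (i)]\label{prop:opt}
Let $n\ge l\ge1$. Prescribe positive values for $L_{f_d}$ and $L_{g_d}$, a nonnegative $n\times l$ matrix $K$, and nonnegative values for $\|\Delta^x_0\|$ and $c$. There is a linear system with these data that satisfies Assumptions \ref{as:H}--\ref{as:lip} and \eqref{eq:form} and has $\|\Delta^x_k\|=\delta^x_k$ for all $k$. Hence, any condition on $(L_{f_d},L_{g_d},K)$ alone that guarantees stability under these hypotheses implies (i).
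\end{prop}

The noise-free case needs no separate argument either. Suppose that $\Delta w=0$ and $\Delta v=0$, and delete the block rows and columns that multiply the noise in \cite{KY}: the second and third in (ii), and the third in (iii). The rest of (ii) forces $K=0$ and $L_{f_d}\le1$, and the rest of (iii) forces $\mathcal LI\preceq P\preceq I$. Either way $\mathcal L\le1$. The proof of \eqref{eq:bounds} is valid for every $\mathcal L$, so it again gives stability, because $c=0$.

Finally, the construction in \cite[Theorem 2]{YMO} selects a corner separately for each component, according to bounds on that component's partial derivatives. In general it gives
\begin{equation}\label{eq:rows}
h_{d,i}(\xi,\eta)=h_i(z^i)+[C_h(\xi-\eta)]_i
\end{equation}
with corner maps $z^i=z^i(\xi,\eta)$. Let $N_h$ be the number of distinct maps among the $z^i$. Then $N_f\le n$ and $N_g\le l$, and \eqref{eq:form} is the case $N_h=1$.

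\begin{prop}[Several Corners]\label{prop:rows}
Theorem \ref{thm:main} remains true with \eqref{eq:rows} in place of \eqref{eq:form}, provided that $L_{h_d}$ is redefined as $\sqrt{N_h}\,L_h+2\|C_h\|$ for $h\in\{f,g\}$.
\end{prop}

\section{Illustrative Example}

The factor $\sqrt{N_h}$ cannot be omitted. Take $n=2$, $l=p=1$, $H=1$, $g(x)=x_1+x_2$ and
\[
f(x)=\theta\begin{bmatrix}1&-1\\1&1\end{bmatrix}x,\qquad\theta>0,
\]
and let $B$, $D$ and $G$ vanish. Then $K=0$ and $L_f=\sqrt2\,\theta$. Every partial derivative is a nonzero constant. With derivative bounds of the matching sign, the construction of \cite{YMO} gives $C_f=0$, $C_g=0$, $g_d(\xi,\eta)=g(\xi)$ and
\[
f_d(\xi,\eta)=\theta\begin{bmatrix}\xi_1-\eta_2\\ \xi_1+\xi_2\end{bmatrix}.
\]
This is \eqref{eq:rows} with $N_f=2$. Writing $\mathbf 1=[1\ \ 1]^\top$, we get from \eqref{eq:x}
\[
\Delta^x_{k+1}=\theta\,\mathbf 1\mathbf 1^\top\Delta^x_k+\Delta w.
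\]

Start from $\Delta^x_0=\mathbf 1$. For $\theta=0.6$ and $\Delta w=0$, the widths $\Delta^x_k=1.2^k\,\mathbf 1$ diverge, although the unmodified constant is $\mathcal L=0.6\sqrt2<1$. For $\theta=1/2$ and $\Delta w=\mathbf 1$, we have $\sqrt2L_f=1$ and $\Delta^x_k=(k+1)\mathbf 1$. Thus no factor smaller than $\sqrt2$ works when $N_f=2$.

This does not conflict with Theorem \ref{thm:main}. The same $f_d$ can be written in the form \eqref{eq:form} with $z=\xi$, but then $C_f=\left[\begin{smallmatrix}0&\theta\\0&0\end{smallmatrix}\right]$, and $\mathcal L=(2+\sqrt2)\theta>1$ in both cases.

\section{Conclusion}

The stability theorem of \cite{KY} follows from an inspection of two diagonal blocks and one scalar recursion. Under its hypotheses, $\mathcal L<1$ is the weakest sufficient condition expressible in $(L_{f_d},L_{g_d},K)$. For decomposition functions that use $N_h$ corner maps, the same proof applies with $\sqrt{N_h}L_h$ in place of $L_h$. Less conservative tests must use more information about the system, such as componentwise bounds of the kind used in \cite{KJY,KJDY}.

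\section*{Appendix: Proofs}

The first two subsections form the complete proof of the stability theorem. The last two concern only the supplementary propositions.

\subsection{Proof of Theorem \ref{thm:correct}}

Suppose that $x_k\in[\ul x_k,\ol x_k]$, as is the case for $k=0$. Since $Hd_k=y_k-g(x_k)-Du_k-v_k$, applying \eqref{eq:enc} to $g$ gives $d_k\in\mathcal D_k$. Every $d\in\mathcal D_k$ equals $J(Hd)$, so applying \eqref{eq:enc} to $J$ gives $\mathcal D_k\subseteq[\ul d^1_k,\ol d^1_k]$. Thus $\mathcal D_k$ is nonempty and compact, $\ul d^2_k$ and $\ol d^2_k$ exist, and $d_k\in[\ul d_k,\ol d_k]$. Applying \eqref{eq:enc} to $f$ and to $G$ now gives $x_{k+1}\in[\ul x_{k+1},\ol x_{k+1}]$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Every diagonal block of a negative semidefinite matrix is negative semidefinite. The third diagonal block is $I\succ0$ in (ii) and $P\succ0$ in (iii). Hence neither condition holds, and $\mathcal L<1$.

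For $h\in\{f,g\}$, let $\Delta h_k\triangleq h_d(\ol x_k,\ul x_k)-h_d(\ul x_k,\ol x_k)$. By \eqref{eq:form}, $\Delta h_k=h(z)-h(z')+2C_h\Delta^x_k$ for two corners $z,z'$ of $[\ul x_k,\ol x_k]$. Since $|z-z'|\le\Delta^x_k$, Assumption \ref{as:lip} gives
\begin{equation}\label{eq:lip}
\|\Delta h_k\|\le L_{h_d}\|\Delta^x_k\|.
\end{equation}
Subtract the lower bounds from the upper ones in \eqref{eq:r}--\eqref{eq:x}. The differences are nonnegative by Theorem \ref{thm:correct}, so
\begin{align}
0\le\Delta^d_k&\le\ol d^1_k-\ul d^1_k=|J|(\Delta g_k+\Delta v),\label{eq:wd}\\
0\le\Delta^x_{k+1}&=\Delta f_k+|G|\Delta^d_k+\Delta w\notag\\
&\le\Delta f_k+K\Delta g_k+(\Delta w+K\Delta v).\label{eq:wx}
\end{align}
Taking norms in \eqref{eq:wx} and using \eqref{eq:lip} yields
\[
\|\Delta^x_{k+1}\|\le\mathcal L\|\Delta^x_k\|+c.
\]
By induction $\|\Delta^x_k\|\le\delta^x_k$, and taking norms in \eqref{eq:wd} gives the rest of \eqref{eq:bounds}. As $\mathcal L<1$, the sequence $\delta^x_k$ converges to $c/(1-\mathcal L)$, so both widths are bounded. By Theorem \ref{thm:correct}, each error is at most the corresponding width. \qed

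\subsection{Proof of Proposition \ref{prop:opt}}

Choose a unit vector $b$ with $\|Kb\|=\|K\|$. Since $|Kb|\le K|b|$, we may take $b\ge0$. Then $Kb=\|K\|a$ for some unit vector $a\ge0$ (any such vector if $K=0$). Set $p=l$, $H=I$, $G=K$, $B=0$, $D=0$ and
\[
f(x)=L_{f_d}\,x,\qquad g(x)=L_{g_d}\,ba^\top x.
\]
Both maps are nondecreasing, so $h_d(\xi,\eta)=h(\xi)$ is a decomposition function of the form \eqref{eq:form} with $C_h=0$. Choose the initial and noise intervals so that $\Delta^x_0=\delta^x_0a$, $\Delta w=ca$ and $\Delta v=0$. This system has the prescribed data.

Because $H=I$, the input interval is $[\ul r_k,\ol r_k]$, so the upper bounds in \eqref{eq:wd} and \eqref{eq:wx} are equalities. Therefore
\[
\Delta^x_{k+1}=\big(L_{f_d}I+L_{g_d}\|K\|aa^\top\big)\Delta^x_k+ca,
\]
and $\Delta^x_k=\delta^x_ka$ by induction. If $\mathcal L\ge1$, the choice $c=1$ gives $\|\Delta^x_k\|\ge k$. Thus every triple that violates (i) belongs to a system whose observer is unstable. \qed

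\subsection{Proof of Proposition \ref{prop:rows}}

The form \eqref{eq:form} was used only to obtain \eqref{eq:lip}. Under \eqref{eq:rows}, group the components of $\Delta h_k-2C_h\Delta^x_k$ by corner map. Each of the $N_h$ groups is a subvector of $h(z)-h(z')$ for two corners $z,z'$ of $[\ul x_k,\ol x_k]$, so its squared norm is at most $L_h^2\|\Delta^x_k\|^2$. Summing over the groups gives
\[
\|\Delta h_k-2C_h\Delta^x_k\|\le\sqrt{N_h}\,L_h\|\Delta^x_k\|.
\]
By the triangle inequality, \eqref{eq:lip} holds with the redefined constant. \qed

\end{document}
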